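# When SignSGD Needs Its Basis and Why the Basis Can Be Learned: A Theoretical Study of Rotation-Equivariant Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $\ell_\infty$-smoothness and coordinate-wise noise, SignSGD can be faster than SGD by a factor of the dimension $d$. A natural explanation is that the sign operator uses the coordinate basis, which SGD cannot see. We test this explanation against all rotation-equivariant algorithms and find that it fails at high accuracy. For every noise profile, one equivariant method matches the query complexity of SignSGD up to $O(\log^2 d)$ once $L\Delta/\epsilon^2$ exceeds a polynomial in $d$. Under separable smoothness it runs in polynomial time. This follows from a general theorem: in non-convex stochastic optimization, one can compete with an unknown norm from a given family, or with an unknown preconditioner, at a logarithmic cost in the leading term. Two lower bounds show what the basis does provide. Deterministic equivariant gradient methods lose the full factor $d$ at every accuracy, and randomized ones cannot avoid a burn-in that is polynomial in $d$. Analogous results hold for Muon.

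## 1 Introduction

SignSGD (Bernstein et al., 2018) and Muon (Jordan et al., 2024) are steepest descent methods for the $\ell_\infty$-norm and the spectral norm. Tao et al. (2026a) gave a complexity-theoretic account of their advantage. Consider an $\ell_\infty$-smooth objective with constant $L$ and initial gap $\Delta$, whose gradient noise has standard deviation at most $\sigma_i$ in coordinate $i$. Put
$$T=\frac{L\Delta}{\epsilon^2},\qquad B=\frac{\|\sigma\|_1^2}{\epsilon^2},\qquad \chi=\frac{d\|\sigma\|_2^2}{\|\sigma\|_1^2}\in[1,d].$$
They proved that SignSGD reaches $\ell_1$-stationarity $\epsilon$, in expectation, with $\Theta(T(1+B))$ queries. Constant-step SGD needs $\Omega(T(d+\chi B))$.

A comparison between two algorithms does not identify the cause of the gap. SGD is *rotation-equivariant*: rotating the problem rotates its trajectory. So are momentum, normalization, norm clipping, BFGS and full-matrix AdaGrad. SignSGD is given the basis in which the assumptions are stated. If this knowledge causes the speedup, every equivariant method should be slow.

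In this paper, we show that the answer depends on the accuracy and on randomization.

| Algorithms | Regime | Queries |
|---|---|---|
| SignSGD (Tao et al., 2026a) | $T\gtrsim1$ | $\Theta(T(1+B))$ |
| Deterministic equivariant | $\sigma=0$, $T\gtrsim1$ | $\Theta(dT)$ |
| Randomized equivariant | $\sigma=0$, $1\lesssim T\le d$ | $\widetilde\Omega(\sqrt{dT})$ |
| Randomized equivariant | any $\sigma$, $T\ge d^6$ | $O(T(1+B)\log^2d)$ |

The obstacle to the last line is non-convexity. Each candidate basis proposes a step, and online learning produces a mixture of these steps. For a convex function, the average step is at least as good as the mixture. For an indefinite Hessian, two steps with zero curvature can have an average with very large curvature. We construct a randomized step whose curvature cost is *linear* in the mixture.

Our contributions are as follows.

- **Adaptation to an Unknown Norm.** We match normalized steepest descent in an unknown norm, up to logarithms and a burn-in, using only stochastic gradients. For an unknown preconditioner, the method runs in polynomial time (Theorem 1).
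- **The Rate of SignSGD without Its Basis.** An equivariant method removes both the factor $d$ and the sparse-noise factor $\chi$ (Theorem 2).
- **Lower Bounds for All Equivariant Methods.** Randomization and a polynomial burn-in are both necessary (Theorems 3 and 4).
- **Extension to Muon.** The matrix structure used by Muon can be learned in the same way (Theorem 5).

## 2 Related Work

**Sign-based methods.** Balles et al. (2020) identified $\ell_\infty$-smoothness as the natural assumption for sign descent. Jiang et al. (2024) separated AdaGrad from SGD under coordinate-wise assumptions. The closest works are Tao et al. (2026a) and its extension (Tao et al., 2026b), which gives tight bounds for Muon, SGD and SGD with momentum. Their lower bounds concern particular update rules.

**Rotation invariance.** Equivariant learners can be statistically inefficient on sparse targets (Ng, 2004; Ghosh et al., 2026). Xie et al. (2025) observed that rotating a loss slows Adam, and explained this through $\ell_\infty$-geometry. We study the corresponding question for oracle complexity.

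**Learning the geometry.** AdaGrad competes with a fixed preconditioner in online convex optimization (Duchi et al., 2011). Kunstner et al. (2023) and Gao et al. (2024) learn preconditioners for smooth convex problems. Cutkosky et al. (2023) choose non-convex steps by online learning in a given geometry. The idea of learning the step online comes from this line of work. Our new ingredient is Lemma 1, whose proof adapts the classical interior gradient estimate for harmonic functions. We know of no earlier equivariant method whose leading term on the class of Tao et al. (2026a) avoids a polynomial factor in $d$.

**Lower complexity bounds.** Carmon et al. (2020) and Arjevani et al. (2023) treat Euclidean geometry. Zhang and Lin (2026) and Hübler et al. (2026) treat spectral geometry. In those works the geometry is known to the algorithm. Our Theorem 3 builds on the one-dimensional resisting oracle of Chewi et al. (2023). Theorem 4 builds on the max-of-linear functions of Nemirovski and Yudin (1983), smoothed in the spirit of Guzmán and Nemirovski (2015).

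## 3 Equivariant Methods: Upper Bound and Lower Bound

### 3.1 Notations and Assumptions

We write $|\cdot|$ for the Euclidean norm and $\langle Q,S\rangle=\operatorname{tr}(Q^\top S)$. Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$, scaled so that $\|x\|\le|x|$. Then $|g|\le\|g\|_*$. All algorithms start at the origin, know $L,\Delta,\varsigma,\epsilon$, and observe only stochastic gradients.

**Assumption 1 (Bounded gap).** $f(0)-\inf f\le\Delta$.

**Assumption 2 (Noise).** Conditionally on the past, each answer is unbiased, and the mean $\bar g$ of $b$ answers at $x$ satisfies $\mathbb E\|\bar g-\nabla f(x)\|_*^2\le\varsigma^2/b$.

**Assumption 3 (Smoothness).** For all $x,y$,
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\|y-x\|^2.$$

In general we put $T=L\Delta/\epsilon^2$ and $B=\varsigma^2/\epsilon^2$.

The **sign class** of Tao et al. (2026a) has $\|\cdot\|=\|\cdot\|_\infty$ and conditional variance at most $\sigma_i^2$ in coordinate $i$. By Minkowski's inequality, Assumption 2 holds with $\varsigma=\|\sigma\|_1$.

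An instance is **separably smooth** if Assumption 3 holds with right side $\frac12\sum_iL_i(y_i-x_i)^2$, where $\sum_iL_i\le L$. This is the setting of Bernstein et al. (2018). It contains the vector hard instances of Tao et al. (2026a).

An algorithm is **equivariant** if, for every oracle $g$ and every orthogonal $U$, replacing $g(x)$ by $Ug(U^\top x)$ rotates the joint law of its queries, answers and output by $U$.

### 3.2 Upper Bound Theory of Equivariant Methods

**Theorem 1 (Unknown norm).** Let Assumptions 1–3 hold for a norm that is not given to the algorithm. Let $\kappa\ge1$ and $\Lambda=\ln(2\kappa d)$. Suppose that one of the following is known.

**(a)** There is a given prior $\mu$ on norms $\|\cdot\|_\nu$ with $|x|\le\sqrt\kappa\|x\|_\nu$ and measurable steepest directions $s_\nu(g)\in\arg\max_{\|s\|_\nu\le1}\langle g,s\rangle$. For a given $\mathcal H\ge1$,
$$\mu\{\nu:\tfrac12\|\cdot\|\le\|\cdot\|_\nu\le2\|\cdot\|\}\ge e^{-\mathcal H}.$$
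Put $T_0=\kappa^2d^2\mathcal H$.

**(b)** $\|x\|^2=x^\top Dx$ for an unknown $D$ with $I/\kappa\preceq D\preceq I$. Put $T_0=\kappa^4d^4$.

Then Algorithm 2 returns $\hat x$ with $\mathbb P(\|\nabla f(\hat x)\|_*\le\epsilon)\ge0.9$, using
$$O\big((1+\Lambda B)(\Lambda T+T_0)\big)$$
queries. In case (b), each iteration needs, besides averaging its batches, $\operatorname{poly}(d)$ arithmetic operations and two eigendecompositions of size at most $d^2+1$.

**Theorem 2 (Matching SignSGD).** Let $d\ge2$. On the sign class, an equivariant algorithm finds $\hat x$ with $\|\nabla f(\hat x)\|_1\le\epsilon$, with probability at least $0.9$, using
$$O\big((1+B\log d)\,(T+d^6)\log d\big)$$
queries. For separably smooth instances, a polynomial-time equivariant algorithm achieves this bound with $d^8$ in place of $d^6$.

We now describe the algorithm. Let $K=\kappa$ in case (a). Let $K=d\kappa^2$ and $\mathcal H=1$ in case (b). Set
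$$c=10^5,\quad \eta=\frac1{\sqrt{1000\ln(2Kd)}},\quad M=\frac c\eta,\quad \lambda=\frac1{(cKd)^2},\quad \ell=\frac\epsilon{2M}.$$

We work with $F(x)=L\ell^{-2}f(\ell x/L)$. It is $1$-smooth, its gap is at most $4M^2T$, and the target becomes $\|\nabla F\|_*\le2M$. A batch of $\max\{1,\lceil4M^2B\rceil\}$ queries gives an unbiased estimate $\bar g(x)$ with $\mathbb E\|\bar g(x)-\nabla F(x)\|_*^2\le1$.

With a fresh $\xi\sim N(0,I)$ at every call, define
$$\widetilde F(x)=\mathbb EF\big(x+\tfrac{\xi}{\sqrt d}\big),\qquad \mathsf G(x)=\bar g\big(x+\tfrac{\xi}{\sqrt d}\big),\qquad \mathsf H(x)=\sqrt d\,\big[\bar g\big(x+\tfrac{\xi}{\sqrt d}\big)-\bar g(x)\big]\xi^\top .$$
The last two are unbiased for $\nabla\widetilde F$ and $\nabla^2\widetilde F$.

**Algorithm 1: $\mathrm{Mix}(x,S)$**

1. Set $A=S^{1/2}$. Draw $J$ with $\mathbb P(J=j)=2^{-j-1}$ for $j\ge0$. Draw $z\sim N(0,JI)$ and set $y=x+Az$.
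2. Call $\mathsf G(y)$ twice to get $G_1,G_2$. Set $\delta=G_1-G_2$.
3. Set $e=-\eta AG_1/|AG_1|$, with $e=0$ if $AG_1=0$. Set $x^+=y+Ae$.
4. Draw $\theta\sim\mathrm{Unif}[0,1]$ and $Z\sim N(0,I)$. Return $x^+$ and
$$Q=\frac{\delta\delta^\top}{1+|\delta|}+(2\theta+\langle Z,e\rangle)\,\mathsf H(y+\theta AZ)-\theta\,\mathsf H(x^++\theta AZ).$$

**Lemma 1 (Mixing step).** If $S\succeq0$ and $\operatorname{tr}S\le K$, then, conditionally on the past,

1. $\mathbb E\widetilde F(x^+)\le\widetilde F(x)-\frac\eta4|S^{1/2}\nabla\widetilde F(x)|+\mathbb E\langle Q,S\rangle+12$;
2. $\mathbb E\,s^\top Qs\le102\|s\|^2$ for every $s$ fixed before the call;
3. $\mathbb E\|Q\|_{\mathrm F}^2\le(30d)^2$.

**Algorithm 2: Steepest descent in an unknown norm**

Set $x_0=0$ and $T'=\lceil4M^2T+1+\mathcal H/\lambda\rceil$. For $t=0,\dots,T'-1$:

1. Call $\mathsf G(x_t)$ twice to get $g_t,g_t'$. Multiply both by $\tau_t=\min\{1,M/|g_t|\}$ to get $\hat g_t,\hat g_t'$.
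2. Given $\hat g_t$, the learner proposes $(\bar s_t,S_t)$ with $\bar s_t\bar s_t^\top\preceq S_t$ and $\operatorname{tr}S_t\le K$.
3. Set $(x_{t+1},Q_t)=\mathrm{Mix}(x_t,S_t)$.
4. Give the learner the linear payoff $r_t(\bar s,S)=\frac\eta4\langle\hat g_t',\bar s\rangle-\langle Q_t,S\rangle$.

Return $\hat x=\ell x_t/L$ for a uniformly random $t<T'$.

The learner is exponential weights in case (a) and projected gradient ascent on a semidefinite lift in case (b). Appendices A and B contain the details and the full proofs.

*Proof Sketch.*

**Step 1: Replacing Curvature by a Laplacian.** Let $S$ be the second moment of a mixture of steps $s$. The mean of $s^\top\nabla^2\widetilde Fs$ is the Laplacian of $u(z)=\widetilde F(x+S^{1/2}z)$. Thus $u$ is nearly harmonic whenever the proposed steps have small curvature, although its Hessian may be large.

**Step 2: Descending on a Nearly Harmonic Function.** The local variation of $\nabla u$ is controlled by the mean of $|\nabla u|$ over a wider Gaussian. Since $J$ is geometric, widening the Gaussian at most doubles this mean. The gain of a normalized step therefore pays for the variation.

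**Step 3: Learning the Mixture.** The remaining error is linear in $S$ and is estimated by $\langle Q,S\rangle$. This error is bounded for the step proposed by the true norm. A regret bound finishes the proof.

### 3.3 Lower Bound Theory of Equivariant Methods

**Theorem 3 (Deterministic methods).** Let $d\ge2$ and $T\ge5$. For every deterministic equivariant algorithm with $N\le(d-1)T/40-1$ queries, there is a separably smooth instance with $\sigma=0$ on which $\|\nabla f\|_1>\epsilon$ at every query and at the output.

Gradient descent reaches $|\nabla f|\le\epsilon/\sqrt d$ in $O(dT)$ steps, so this bound is tight. Its proof uses the fact that the oracle returns no function values, as in Tao et al. (2026a).

**Theorem 4 (Randomized methods).** There are absolute constants $c_1,d_0>0$ with the following property. Let $d\ge d_0$ and $T\ge216$. In either case below, every equivariant algorithm with at most $N$ queries has $\mathbb P(\|\nabla f(\hat x)\|_1>\epsilon)\ge0.8$ on some convex instance of the sign class.

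**(a)** $\sigma=0$ and $N\le c_1\min\{d,\sqrt{dT/\ln d}\}$.

**(b)** $\sigma$ has $k\le d/2$ nonzero entries, all equal, and $N\le c_1\min\{k,\chi B\}$. Here the instance is also separably smooth.

For convex objectives, the equivariant method of Kim and Fessler (2021) gives $|\nabla f|^2=O(L\Delta/N^2)$. Hence (a) is tight on convex instances, up to $\sqrt{\ln d}$, when $T\le d$. Both theorems are proved in Appendix C.

*Proof Sketch.*

**Step 1: Confining the Iterates.** An equivariant method moves in the span of its answers and of independent Gaussian vectors. A deterministic one has no Gaussian vectors.

**Step 2: Masking a Dense Direction.** Each answer contains a dense part, which keeps its $\ell_1$-norm large. It also contains a sparse part that is at least as large in Euclidean norm.

**Step 3: Penalizing the Mask.** Within the available span, progress in the dense direction forces a large sparse displacement. The objective makes this displacement cancel the progress.

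## 4 Why the Basis Helps: Comparison Between SignSGD and Equivariant Methods

1. **Deterministic term.** The factor $d$ is unavoidable for all deterministic equivariant gradient methods, including full-matrix AdaGrad. Randomization lowers it to $O(\log d)$ when $T\ge d^6$.
2. **Stochastic term.** In the same regime, the factor $\chi$ is replaced by $O(\log^2d)$. Sparse noise can therefore be exploited without knowing the basis in which it is sparse.
3. **Short runs.** For $T\ll d/\ln d$ and $\sigma=0$, SignSGD beats every equivariant method by a factor $\Omega(\sqrt{d/(T\ln d)})$. For constant $T$ and $1\le B\le d/4$, Theorem 4(b) with $k\asymp\sqrt{dB}$ gives a factor $\Omega(\sqrt{d/B})$.

Up to logarithms, knowing the basis therefore saves only a burn-in of $\operatorname{poly}(d)$ iterations. This saving is substantial when parameters far outnumber steps.

## 5 Matrix Optimizers

### 5.1 Notations and Assumptions

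Let $2\le m\le n$, and identify $\mathbb R^{m\times n}$ with $\mathbb R^d$, where $d=mn$. The **Muon class** uses the spectral norm in Assumption 3 and measures stationarity in the nuclear norm. Its noise $E$ satisfies $\mathbb E\,EE^\top\preceq\Sigma^2$ conditionally on the past, for some $\Sigma\succeq0$.

With $B=(\operatorname{tr}\Sigma)^2/\epsilon^2$, Muon needs $\Theta(T(1+B))$ queries. SGD with or without momentum needs $\Theta(T(m+m^2\|\Sigma\|_{\mathrm F}^2/\epsilon^2))$ (Tao et al., 2026b). Equivariance below refers to all rotations of $\mathbb R^{mn}$, so the algorithm cannot use rows or columns.

### 5.2 Upper and Lower Bound Theory

**Theorem 5 (Matching Muon).** On the Muon class, an equivariant algorithm succeeds with probability at least $0.9$ using
$$O\big((1+B\log d)(T+m^2d^4)\log d\big)$$
queries. Theorems 3 and 4(a) hold on this class with $m$ in place of $d$ and $\Sigma=0$.

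The proof is in Appendix D.

## 6 Conclusion

The geometry behind the worst-case guarantees of SignSGD and Muon can be learned from stochastic gradients, even for non-convex objectives. Doing so requires randomization and a polynomial burn-in, after which the loss is logarithmic.

These are complexity results, and we do not propose Algorithm 2 as a practical optimizer. Two questions remain open. We locate the noiseless threshold for $T$ only between roughly $d$ and $d^6$. For general $\ell_\infty$-smoothness, our learner integrates over the orthogonal group, and we do not know a polynomial-time implementation.

## A Proof of Lemma 1

**The estimators.** Every mollification of $F$ has a Hessian $H$ with $|s^\top Hs|\le\|s\|^2$. Polarization gives $|s^\top Hs'|\le2\|s\|\|s'\|$. Passing to the limit,
$$\|\nabla F(x)-\nabla F(y)\|_*\le2\|x-y\|\le2|x-y|.$$
Consequently $|\widetilde F-F|\le\frac12$ and $\|\nabla\widetilde F-\nabla F\|_*\le2$. For two calls $\mathsf G,\mathsf G'$ at the same point,
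$$\mathbb E\|\mathsf G-\nabla F\|_*^2\le9,\qquad \mathbb E\|\mathsf G-\mathsf G'\|_*^2\le100.\tag{1}$$
Gaussian integration by parts gives $\mathbb E\mathsf H=\nabla^2\widetilde F$. Also,
$$\mathbb E\|\mathsf H\|_{\mathrm F}^2\le d\,\mathbb E\big[|\xi|^2(2+2|\xi|/\sqrt d)^2\big]\le32d^2 .$$

**Parts 2 and 3.** The first term of $Q$ contributes at most $100\|s\|^2$ to $\mathbb Es^\top Qs$, by (1). The other two contribute at most $\mathbb E(3\theta+|\langle Z,e\rangle|)\|s\|^2\le2\|s\|^2$. This proves part 2. Part 3 follows from
$$(\mathbb E\|Q\|_{\mathrm F}^2)^{1/2}\le10+(3+\eta)\sqrt{32}\,d\le30d.$$

**Part 1.** Let $u(z)=\widetilde F(x+Az)$. Then $\|\nabla^2u\|_{\mathrm{op}}\le K$, and its Laplacian is
$$\mathcal Lu(z):=\operatorname{tr}\nabla^2u(z)=\langle\nabla^2\widetilde F(x+Az),S\rangle.\tag{2}$$
Write $\mathcal P\varphi(z)=\mathbb E\varphi(z+Z)$ with $Z\sim N(0,I)$. Put $v=\mathcal Pu$ and $\omega=v-u$.

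*Step 1: $\omega$ is linear in the Laplacian.* Integration by parts gives $\frac d{d\theta}\mathbb Eu(z+\theta Z)=\theta\,\mathbb E\mathcal Lu(z+\theta Z)$. For bounded $\varphi$, differentiating the Gaussian density gives $\nabla_z\mathbb E\varphi(z+\theta Z)=\theta^{-1}\mathbb E[\varphi(z+\theta Z)Z]$. With $\theta$ uniform on $[0,1]$ and $z$ fixed, it follows that
$$\omega(z)=\mathbb E[\theta\,\mathcal Lu(z+\theta Z)],\qquad \nabla\omega(z)=\mathbb E[\mathcal Lu(z+\theta Z)\,Z].\tag{3}$$

*Step 2: an interior estimate.* Fix $z$ and $|e|\le\eta$, and put $\rho=\exp(\langle e,Z\rangle-|e|^2/2)-1$. Since $\mathbb E\rho=0$, a change of Gaussian measure gives
$$\nabla v(z+e)-\nabla v(z)=\mathbb E\big[(\nabla u(z+Z)-\nabla u(z))\,\rho\big].$$
We have $\mathbb E\rho^4\le e^{6\eta^2}+1\le3$. The event $|\rho|>1/8$ forces $|\langle e,Z\rangle|>0.11$, so its probability is at most $2\exp(-0.006/\eta^2)=2(2Kd)^{-6}$. By Hölder's inequality, this event contributes at most
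$$K\sqrt d\cdot3^{1/4}\cdot2^{1/4}(2Kd)^{-3/2}\le1$$
in norm. Its complement contributes at most $\frac18(|\nabla u(z)|+\mathcal P|\nabla u|(z))$. Integrating along the segment from $z$ to $z+e$,
$$v(z+e)-v(z)\le\langle\nabla u(z)+\nabla\omega(z),e\rangle+\tfrac\eta8\big(|\nabla u(z)|+\mathcal P|\nabla u|(z)\big)+\eta.\tag{4}$$

*Step 3: the geometric variance.* Now let $z$ and $e$ be the random vectors of Algorithm 1. For $\varphi$ of polynomial growth, $\mathbb E\varphi(z)=\sum_{j\ge0}2^{-j-1}\mathcal P^j\varphi(0)$. Shifting the index gives
$$\mathbb E\,\mathcal P\varphi(z)=2\,\mathbb E\varphi(z)-\varphi(0).\tag{5}$$
Taking $\varphi=u$ yields $\mathbb Eu(z)-u(0)=\mathbb E\omega(z)$. Therefore
$$\mathbb Eu(z+e)-u(0)=\mathbb E[v(z+e)-v(z)]+2\,\mathbb E\omega(z)-\mathbb E\omega(z+e).\tag{6}$$

Let $\bar m=\mathbb E|\nabla u(z)|$. Then (5) gives $\mathbb E\,\mathcal P|\nabla u|(z)\le2\bar m$, and $\mathbb P(J=0)=\frac12$ gives $\bar m\ge\frac12|\nabla u(0)|$. The definition of $e$ gives
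$$\langle\nabla u(z),e\rangle\le-\eta|\nabla u(z)|+2\eta|AG_1-\nabla u(z)|.$$
Substituting these bounds and (4) into (6),
$$\mathbb Eu(z+e)-u(0)\le-\tfrac58\eta\bar m+\eta+2\eta\,\mathbb E|AG_1-\nabla u(z)|+\mathbb E\big[2\omega(z)+\langle\nabla\omega(z),e\rangle-\omega(z+e)\big].$$

*Step 4: identifying $Q$.* By (2) and (3), the last expectation equals the contribution of the two $\mathsf H$ terms to $\mathbb E\langle Q,S\rangle$. Since $AG_2$ has conditional mean $\nabla u(z)$, Jensen's inequality gives
$$\mathbb E|AG_1-\nabla u(z)|\le\mathbb E|A\delta|\le\mathbb E(1+|\delta|)+\mathbb E\frac{\delta^\top S\delta}{1+|\delta|}\le11+\mathbb E\frac{\delta^\top S\delta}{1+|\delta|}.$$
Finally, $2\eta\le1$ and $\frac58\bar m\ge\frac14|\nabla u(0)|=\frac14|S^{1/2}\nabla\widetilde F(x)|$. This proves part 1. ∎

## B Analysis of the Upper Bounds

### B.1 Proof of Theorem 1

**The learner's payoff is bounded.** The quantities $\tau_t,\bar s_t,S_t$ are determined before $g_t'$ is drawn. Since $\bar s_t\bar s_t^\top\preceq S_t$,
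$$\mathbb E\langle\hat g_t',\bar s_t\rangle=\mathbb E\,\tau_t\langle\nabla\widetilde F(x_t),\bar s_t\rangle\le\mathbb E|S_t^{1/2}\nabla\widetilde F(x_t)|.$$
Summing part 1 of Lemma 1 gives
$$\sum_{t<T'}\mathbb E\,r_t(\bar s_t,S_t)\le4M^2T+1+12T'.\tag{7}$$

Put $\beta_t=\frac\eta4\sqrt K|\hat g_t'|+K\|Q_t\|_{\mathrm F}$. We have $|\hat g_t'|\le M+|g_t'-g_t|$. Hence (1) and part 3 of Lemma 1 give
$$\mathbb E\beta_t^2\le(cKd)^2=1/\lambda.\tag{8}$$

Let $a_t=\|\hat g_t\|_*$ and $p_t=\mathbb P(\|g_t\|_*\ge M)$. If $\|g_t\|_*\ge M$, then $a_t\ge M$. Indeed, either $\tau_t=1$, or $a_t\ge|\hat g_t|=M$.

We will show that in both cases
$$\sum_{t<T'}\mathbb E\,r_t(\bar s_t,S_t)\ge\sum_{t<T'}\Big(\frac c{16}p_t-409\Big)-\frac{\mathcal H}\lambda-\frac{T'}2.\tag{9}$$

**Case (a).** Write $s_{t,\nu}=s_\nu(\hat g_t)$ and $r_t(\nu)=r_t(s_{t,\nu},s_{t,\nu}s_{t,\nu}^\top)$. The learner uses
$$d\mu_t\propto\exp\Big(\lambda\sum_{j<t}r_j(\nu)\Big)d\mu,\qquad \bar s_t=\int s_{t,\nu}\,d\mu_t,\qquad S_t=\int s_{t,\nu}s_{t,\nu}^\top\,d\mu_t.$$
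Since $|s_{t,\nu}|^2\le K$, this proposal is admissible and $|r_t(\nu)|\le\beta_t$.

Let $\pi$ be $\mu$ conditioned on the norms within a factor $2$ of the true norm. Jensen's inequality and Hoeffding's lemma give, on every trajectory,
$$-\mathcal H+\lambda\sum_t\int r_t\,d\pi\le\ln\int e^{\lambda\sum_tr_t}d\mu=\sum_t\ln\int e^{\lambda r_t}d\mu_t\le\sum_t\Big(\lambda r_t(\bar s_t,S_t)+\frac{\lambda^2\beta_t^2}2\Big).$$
For $\pi$-almost every $\nu$, we have $\|s_{t,\nu}\|\le2$ and $\langle\hat g_t,s_{t,\nu}\rangle\ge a_t/2$. By (1) and part 2 of Lemma 1,
$$\mathbb E\,r_t(\nu)\ge\tfrac\eta4\big(\tfrac12\mathbb Ea_t-20\big)-408\ge\tfrac c8p_t-409.$$
Together with (8), this proves (9).

**Case (b).** We use the standard semidefinite lift of quadratic payoffs (Warmuth and Kuzmin, 2006). Let $\mathcal X$ be the set of positive semidefinite matrices of size $d^2+1$ with trace at most $1$. Decompose $X\in\mathcal X$ as
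$$X=\sum_j(\alpha_j,\operatorname{vec}P_j)(\alpha_j,\operatorname{vec}P_j)^\top,\qquad\alpha_j\in\mathbb R,\quad P_j\in\mathbb R^{d\times d}.$$
With $s_j=\sqrt KP_j\hat g_t/M$, define
$$\bar s_t(X)=\sum_j\alpha_js_j,\qquad S_t(X)=\sum_js_js_j^\top.$$
Both are linear functions of $X$ and do not depend on the decomposition. The proposal is admissible because $\sum_j\alpha_j^2\le1$, $\sum_j\|P_j\|_{\mathrm F}^2\le1$ and $|\hat g_t|\le M$.

The payoff equals $\langle C_t,X\rangle$ for a symmetric matrix $C_t$. Its off-diagonal blocks together have Frobenius norm at most $\frac\eta4\sqrt K|\hat g_t'|$. Its lower block has norm at most $K\|Q_t\|_{\mathrm F}$. Thus $\|C_t\|_{\mathrm F}\le\beta_t$.

The learner starts at $X_0=0$ and lets $X_{t+1}$ be the Frobenius projection of $X_t+\lambda C_t$ onto $\mathcal X$. This projection needs one eigendecomposition. For every $X\in\mathcal X$, expanding $\|X_{t+1}-X\|_{\mathrm F}^2$ gives the usual bound (Zinkevich, 2003)
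$$\sum_t\langle C_t,X-X_t\rangle\le\frac1{2\lambda}+\frac\lambda2\sum_t\beta_t^2.$$

Choose the rank-one $X$ with $\alpha=1/\sqrt2$ and $P=D^{-1}/\sqrt{2K}$. It is feasible because $\|D^{-1}\|_{\mathrm F}^2\le K$. Its payoff is $\frac12r_t(s,ss^\top)$, where $s=D^{-1}\hat g_t/M$. We have $\|s\|=a_t/M$ and
$$\langle\hat g_t',s\rangle\ge\frac{a_t^2-a_t\|g_t'-g_t\|_*}M\ge\frac{a_t^2-\|g_t'-g_t\|_*^2}{2M}.$$
By (1) and part 2 of Lemma 1,
$$\mathbb E\langle C_t,X\rangle\ge\tfrac12\big(\tfrac c8-102\big)\mathbb E(a_t/M)^2-1\ge\tfrac c{16}p_t-52.$$
Together with (8), this proves (9).

**Conclusion.** Combining (7), (9) and the choice of $T'$ gives $\frac c{16}\sum_tp_t\le423T'$. The average of $p_t$ is therefore at most $0.07$.

If $\|\nabla F(x_t)\|_*>2M$, then either $\|g_t\|_*\ge M$ or $\|g_t-\nabla F(x_t)\|_*>M$. By (1), the second event has probability at most $9/M^2$. The output thus fails with probability less than $0.1$.

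Each iteration uses eight batches of size $O(1+\Lambda B)$, and $T'=O(\Lambda T+K^2d^2\mathcal H)$. ∎

### B.2 Proof of Theorem 2

**The sign class.** Apply case (a) with $\kappa=d$, the norms $\|Ux\|_\infty$, the directions $s_U(g)=U^\top\operatorname{sign}(Ug)$, and Haar measure on the orthogonal group.

If $\|U-I\|_{\mathrm{op}}\le1/(2\sqrt d)$, then $\big|\|Ux\|_\infty-\|x\|_\infty\big|\le\frac12\|x\|_\infty$. A volume argument covers the group by $(1+4\sqrt d)^{d^2}$ balls of this radius centered in the group. They all have the same Haar measure, so we may take $\mathcal H=d^2\ln(1+4\sqrt d)$. This gives $T_0=O(d^6\log d)$.

**Separable smoothness.** Apply case (b) with
$$D=\frac13\Big(\frac{\operatorname{diag}(L_i)}L+\frac{\operatorname{diag}(\sigma_i)}{\|\sigma\|_1}+\frac Id\Big),$$
omitting the middle term if $\sigma=0$. Then $I/(3d)\preceq D\preceq I$. Assumption 3 holds with constant $3L$. Assumption 2 holds with $\varsigma^2=3\|\sigma\|_1^2$, because $\sum_i\sigma_i^2/D_{ii}\le3\|\sigma\|_1^2$. Since $\operatorname{tr}D\le1$, Cauchy–Schwarz gives $\|g\|_1^2\le g^\top D^{-1}g$. Here $T_0=O(d^8)$.

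**Equivariance.** All Gaussian draws are isotropic, and all clipping and normalization is Euclidean. Rotating the problem by $V$ relabels the experts in case (a) by $U\mapsto UV^\top$, which preserves Haar measure. In case (b) it acts by $P\mapsto VPV^\top$, which preserves $\mathcal X$, the Frobenius norm and $X_0$. Equivariance follows by induction on $t$. ∎

## C Analysis of the Lower Bounds

Rescaling the argument and the value of $f$ commutes with rotations. It lets us prescribe $L$ and $\epsilon$ while preserving $T$ and $B$.

### C.1 Proof of Theorem 3

Take $L=5$ and $\epsilon=1$, so $\Delta=T/5$. Let $p=d-1$ and $w=(p^{-1/2},p^{-1},\dots,p^{-1})$. Then $\|w\|_1>1$.

Run the algorithm with every answer equal to $w$. Each orthogonal map that fixes $w$ also fixes the queries and the output. These $N+1$ points therefore lie on the line $\mathbb Rw$.

Let $Y$ be the set of their first coordinates, and let $\bar x$ denote the mean of the last $p$ coordinates of $x$. Define
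$$\varphi'(s)=\big(2/\sqrt p-\operatorname{dist}(s,Y)\big)_+,\qquad f(x)=\varphi(x_1)+\tfrac12\big(1+\bar x-x_1/\sqrt p\big)^2.$$
On $\mathbb Rw$ we have $\bar x=x_1/\sqrt p$. Hence $\nabla f=w$ at all $N+1$ points, and the run is consistent with $f$.

The function $\varphi'$ is $1$-Lipschitz, and $(\bar h-h_1/\sqrt p)^2\le2h_1^2+\frac2p\sum_{i>1}h_i^2$. So $f$ is separably smooth with constants $(3,2/p,\dots,2/p)$, whose sum is $5$. Its gap is at most
$$\int\varphi'+\tfrac12\le\frac{4(N+1)}p+\tfrac12\le\frac T5.\qquad∎$$

### C.2 Proof of Theorem 4

**Lemma 2.** An equivariant algorithm can be simulated, with the same law, so that its $t$-th point lies in $\operatorname{span}(Z_1,\dots,Z_t,g_1,\dots,g_{t-1})$. Here $g_j$ are the answers and $Z_j$ are independent standard Gaussian vectors. The simulator uses only the answers and randomness independent of the instance and oracle. The output counts as a final point.

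*Proof.* By equivariance, we may run the algorithm in a Haar-random frame and rotate its points back. We sample this frame lazily. It is known on the span $W$ of the past queries and answers, and conditionally on the past it is uniform among all orthogonal extensions.

If a query has a component outside the known part of the algorithm's frame, map its direction to the normalized projection of $Z_t$ onto $W^\perp$. If an answer leaves $W$, extend the frame using a fresh uniform direction on the algorithm's side. Both steps sample the correct conditional law and preserve the span property. ∎

Write $\mathcal Z=\operatorname{span}(Z_1,\dots,Z_{N+1})$. We use the following bound (Davidson and Szarek, 2001). For $i\ge j$, the singular values of a standard Gaussian $i\times j$ matrix all lie within $\sqrt j+t$ of $\sqrt i$, except with probability $2e^{-t^2/2}$.

Let $E$ be a subspace independent of $\mathcal Z$, and suppose that $\dim E$ and $N+1$ are at most a sufficiently small constant times $d$. Apply the bound to $(Z_1,\dots,Z_{N+1})$ and to its projection onto $E$. For $d\ge d_0$, with probability at least $0.96$, all $x'\in E$ and $x''\in\mathcal Z$ satisfy
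$$|\langle x',x''\rangle|\le\tfrac1{100}|x'||x''|,\qquad\text{and hence}\qquad |x'|,|x''|\le1.01\,|x'+x''|.\tag{10}$$

**The common construction.** Take $L=12$ and $\epsilon=1/3$, so $\Delta=T/108\ge2$. Let $p=\lfloor d/2\rfloor$. Let $u$ equal $1/p$ on the last $p$ coordinates and $0$ elsewhere. For a level $\Gamma\ge0$, define
$$\psi(x)=\langle u,x\rangle+h(x)-\tfrac12\sqrt{1+|x|^2/p},\qquad \varphi(s)=\int_s^\infty\min\{1,(\Gamma+1-t)_+\}\,dt,\qquad f=\varphi\circ\psi.$$
The function $h$ will be concave, independent of the last $p$ coordinates, and $1$-smooth in $\ell_\infty$. It will satisfy $h(0)\ge0$ and $\|\nabla h\|_1\le1$.

Then $f$ is convex, with gap at most $\Gamma+1$. We have $\|\nabla\psi\|_1\le3$, and $\psi$ is $3$-smooth in $\ell_\infty$. Hence $f$ is $12$-smooth. Moreover $\langle\nabla\psi,pu\rangle\ge\frac12$ and $\|pu\|_\infty=1$, so
$$\psi(x)\le\Gamma\quad\Longrightarrow\quad\|\nabla f(x)\|_1\ge\tfrac12>\epsilon.\tag{11}$$

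**Part (a).** Let $r=\lfloor c_2\min\{d,\sqrt{dT/\ln d}\}\rfloor$, and set
$$q=2+\lceil\log_2r\rceil,\qquad a=16\sqrt{r/p},\qquad\delta=2qa^2,\qquad\Gamma=51r\delta.$$
For a small absolute $c_2$, we have $a\le1$ and $\Gamma\le T/216$, so the gap is at most $\Delta$. Choose $c_1,d_0$ so that $r\ge100$ and $N\le r/100$.

We use the sparse soft minimum associated with entmax (Peters et al., 2019):
$$\operatorname{smin}(v)=\max_t\Big\{t-\frac1q\sum_{i\le r}(t-v_i)_+^q\Big\}.$$
It is concave and lies in $[\min v,\min v+1]$. At the maximizing $t$, its gradient $\pi_i=(t-v_i)_+^{q-1}$ is a probability vector supported on $\{i:v_i<\min v+1\}$.

With $\gamma_i=(q-1)(t-v_i)_+^{q-2}$, its Hessian is $-\operatorname{diag}\gamma+\gamma\gamma^\top/\sum_i\gamma_i$. Hölder's inequality gives $\sum_i\gamma_i\le(q-1)r^{1/(q-1)}\le2q$. It is therefore $2q$-smooth in $\ell_\infty$.

Draw independent exponential variables $b_1,\dots,b_r$ with mean $r\delta$, and put
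$$h(x)=\delta\operatorname{smin}\big(((ax_i+b_i)/\delta)_{i\le r}\big).$$
This $h$ has the required properties.

At a query $x$, reveal every pair $(i,b_i)$ for which $ax_i+b_i$ is within $\delta$ of the minimum. These pairs determine the answer. Given the history, the unrevealed $b_i$ are independent exponentials conditioned to exceed known thresholds.

Condition further on the minimizing index and its value. By memorylessness, each other unrevealed index is revealed with probability at most $\delta/(r\delta)=1/r$. A query thus reveals at most two new indices in expectation.

Let $I$ be the set of indices revealed by the $N$ queries. By Markov's inequality, with probability at least $0.92$,
$$|I|\le r/2,\qquad\frac1r\sum_ib_i\le25r\delta.\tag{12}$$
Assume (12), and assume (10) with $E=\operatorname{span}(u,e_1,\dots,e_r)$.

Put $w_i=u+ae_i$. Each answer is a combination of its query point and of the $w_i$ with $i\in I$. By Lemma 2, the output is $x=x'+x''$, with $x'=\sum_{i\in I}\alpha_iw_i$ and $x''\in\mathcal Z$.

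Let $\bar w$ be the average of the $w_i$ with $i\notin I$. Then $|\bar w|\le24/\sqrt p$, and $|x'|\ge a|\alpha|$. Therefore
$$\langle\bar w,x'\rangle=\frac1p\sum_i\alpha_i\le\frac{\sqrt r\,|x'|}{ap}=\frac{|x'|}{16\sqrt p},\qquad\langle\bar w,x''\rangle\le\frac{0.24\,|x''|}{\sqrt p}.$$
By (10), $\langle\bar w,x\rangle\le|x|/(2\sqrt p)$. Bounding the minimum by the average over $i\notin I$ gives
$$\psi(x)\le\langle\bar w,x\rangle+50r\delta+\delta-\frac{|x|}{2\sqrt p}\le\Gamma.$$
By (11), the algorithm fails with probability at least $0.88$. Averaging over $b$ gives a fixed hard instance.

**Part (b).** Permute the coordinates so that $\sigma_1=\dots=\sigma_k=s$. Take $h=0$ and $\Gamma=0$. Then $f$ is $(3/p)$-smooth in Euclidean norm, so it is separably smooth with $\sum_iL_i\le12$.

Let the $t$-th answer be $\varphi'(\psi(x))(\nabla\psi(x)+s\xi_t)$, where $\xi_t$ is standard Gaussian on the first $k$ coordinates. This oracle is unbiased and has the required variances. Each answer is a combination of its query point and $w_t=u+s\xi_t$.

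Since $\chi B=9dks^2$, a small $c_1$ ensures $N\le\min\{k/100,\ pks^2/1024\}$. The singular value bound then gives, with probability at least $0.96$,
$$\Big|\sum_{t\le N}\alpha_t\xi_t\Big|\ge\tfrac12\sqrt k\,|\alpha|\qquad\text{for all }\alpha.$$
Assume this, and assume (10) with $E=\operatorname{span}(u,\xi_1,\dots,\xi_N)$. By Lemma 2, the output is $x=x'+x''$, with $x'=\sum_t\alpha_tw_t$ and $x''\in\mathcal Z$. Then
$$\langle u,x'\rangle\le\frac{2\sqrt N\,|x'|}{ps\sqrt k}\le\frac{|x'|}{16\sqrt p},\qquad\langle u,x''\rangle\le\frac{|x''|}{100\sqrt p}.$$
Thus $\psi(x)\le0$, and (11) completes the proof. ∎

## D Analysis for Muon

**Upper bound.** Let $\bar E$ be the mean noise of a batch of size $b$, so that $\mathbb E\bar E\bar E^\top\preceq\Sigma^2/b$. For invertible $\Sigma$, Hölder's inequality for Schatten norms gives
$$\mathbb E\|\bar E\|_{\mathrm{nuc}}^2\le\|\Sigma^{1/2}\|_{\mathrm F}^2\,\mathbb E\|\Sigma^{-1/2}\bar E\|_{\mathrm F}^2\le(\operatorname{tr}\Sigma)^2/b.$$
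For singular $\Sigma$, use $\Sigma+tI$ and let $t\to0$. So Assumption 2 holds with $\varsigma=\operatorname{tr}\Sigma$.

Apply Theorem 1(a) with $\kappa=m$, the norms $\|\operatorname{mat}(Ux)\|_{\mathrm{op}}$ and Haar measure. The steepest directions are $U^\top\operatorname{vec}(\operatorname{msign}(\operatorname{mat}(Ug)))$, where $\operatorname{msign}$ is the polar factor. The argument of Appendix B.2 gives equivariance and $\mathcal H=d^2\ln(1+4\sqrt m)$. Hence $T_0=O(m^2d^4\log d)$.

**Lower bounds.** Repeat Appendix C with $m$ in place of $d$. Replace $e_i$ by the $i$-th diagonal matrix unit, and let $|\cdot|$ be the Frobenius norm of the whole matrix.

The smoothness estimates use only $|W_{ii}|\le\|W\|_{\mathrm{op}}$ and $\|W\|_{\mathrm F}^2\le m\|W\|_{\mathrm{op}}^2$. The stationarity estimates hold because $\|w\|_{\mathrm{nuc}}>1$ in Appendix C.1 and $\|pu\|_{\mathrm{op}}=1$ in Appendix C.2. Finally, (10) remains valid in the larger ambient dimension $mn$. ∎
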